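\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem*{example}{Example}
\let\div\undefined
\DeclareMathOperator{\div}{div}

\begin{document}

\begin{frontmatter}
\title{A Short Derivation and a Correction of the Hessian Symbol for Stokes Drag}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The symbol of the shape Hessian for the drag of a smooth obstacle in planar Stokes flow is derived from one explicit stream function. Kusch, Schmidt and Gauger state this symbol as $\beta_1+\beta_2\omega$. Their formula follows from their Fourier ansatz in a few lines, but the ansatz violates incompressibility, and the formula is false even for a circular cylinder. The correct symbol is $2\beta_2\omega-\beta_1-\kappa\beta_2-i\partial_s\beta_2$, up to a remainder smaller than every power of $1/\omega$. The proof covers all smooth obstacles and needs no characteristic determinants and no pseudo-differential calculus.
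\end{abstract}
\end{frontmatter}

\section{Introduction}

Gradient methods for drag minimization tend to converge slowly and to produce rough designs. Both effects are governed by the response of the shape Hessian to oscillatory deformations, that is, by its symbol.

Hessian symbols were used in aerodynamic design by Arian and Ta'asan \cite{AT}. For viscous flow along a flat wall they were studied in \cite{SS,YSMG}. First and second shape derivatives of the Stokes drag of general bodies are treated in \cite{Pir,Sim,CD}. The main theorem of Kusch, Schmidt and Gauger \cite[Theorem~2]{KSG} concerns curved walls. It asserts that the symbol at frequency $\omega$ is
\begin{equation}\label{eq:claimed}
\beta_1+\beta_2\omega,\qquad\text{where}\quad
\beta_1=\mu\,\partial_n(\partial_n\bm v\cdot\partial_n\bm\lambda),\quad
\beta_2=-2\mu\,\partial_n\bm v\cdot\partial_n\bm\lambda ,
\end{equation}
and $\bm v$, $\bm\lambda$ are the primal and adjoint velocities. The derivation transforms both Stokes systems to body fitted coordinates, assumes that the perturbed states are single exponentials, and finds roots of a $3\times3$ determinant.

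Our purpose is to give a simpler and complete derivation of the symbol. \emph{We do not prove \eqref{eq:claimed} as printed, because it is false:} its leading coefficient is too small by a factor of two, and its constant term also has to be changed. We prove the corrected statement for the same class of geometries. The structural claim of \cite{KSG}, that the symbol is affine in $\omega$ with local coefficients built from $\beta_1$ and $\beta_2$, holds to all orders in $1/\omega$.

The factor two is known for the closely related biharmonic Steklov operator. Liu \cite[Lemma~3.1]{Liu} computes its principal symbol. Fern\'andez Bonder, Pinasco and Salort \cite[Theorem~1.8]{FPS} obtain the curvature term, with pseudo-differential methods and a remainder of order $-1$. The two leading terms of our formula \eqref{eq:wall} agree with these results and are not claimed as new. The test function of \cite{FPS}, a defining function times a harmonic function, is the closest relative of our stream function. We take a complex defining function, for which the product solves the equation to all orders at once. The ingredients are classical: Goursat's representation of biharmonic functions \cite{Gou}, the Schwarz function (see \cite{Hed} for its use in constructing biharmonic functions that vanish on an arc), and almost holomorphic extensions \cite{MS}. The only quoted results on which the proofs rest are Borel's lemma and the standard existence and regularity theorem for the Stokes equations.

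Section~\ref{sec:grad} fixes the setting and derives the gradient. Section~\ref{sec:symbol} contains the main theorem and its proof. In section~\ref{sec:compare} we recover \eqref{eq:claimed} from the ansatz of \cite{KSG} and give counterexamples to it.

\section{The shape gradient}\label{sec:grad}

Let $\Gamma_o$ be a smooth simple closed curve. The flow domain $\Omega$ is its exterior, either unbounded or truncated by a fixed smooth farfield curve $\Gamma_\infty$. The unit normal $\bm n$ points into the fluid, as in \cite[Section~3]{KSG}. It is extended constantly along normal lines to a closed collar $K$ of $\Gamma_o$ in $\overline\Omega$, and $\partial_n=\bm n\cdot\nabla$. For a unit vector $\bm a$, the cost function is
\[
F_D=\int_{\Gamma_o}(-\mu\,\partial_n\bm v+p\bm n)\cdot\bm a\,d\Gamma .
\]
With this orientation it is the physical drag up to sign. The primal and adjoint states are smooth solutions of
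\begin{align*}
-\mu\Delta\bm v+\nabla p&=0,&\div\bm v&=0,&\bm v|_{\Gamma_o}&=0,\\
-\mu\Delta\bm\lambda-\nabla\lambda_p&=0,&\div\bm\lambda&=0,&\bm\lambda|_{\Gamma_o}&=-\bm a .
\end{align*}
In a truncated domain, $\bm v$ is prescribed on $\Gamma_\infty$ and $\bm\lambda$ vanishes there. In the unbounded domain, where \cite{KSG} imposes no farfield condition, we allow any two solutions. Both velocities are constant on the wall and divergence free. With the unit tangent $\bm t$ we therefore have
\begin{equation}\label{eq:shear}
\partial_n\bm v=\tau_v\bm t,\qquad \partial_n\bm\lambda=\tau_\lambda\bm t,\qquad \beta_2=-2\mu\tau_v\tau_\lambda\qquad\text{on }\Gamma_o
\end{equation}
for scalar functions $\tau_v,\tau_\lambda$.

Call a field $\bm w$ \emph{admissible} if $\nabla\bm w\in L^2(\Omega)$ and, in the truncated case, $\bm w=0$ on $\Gamma_\infty$. The farfield is kept fixed when the obstacle is deformed, meaning that outside $K$ the velocities change by admissible fields. We use the following standard result \cite[Chapters~IV and~V]{Gal}. If $k\ge0$ and $\bm f\in W^{k,2}(\Omega)$ is supported in $K$, then the problem $-\mu\Delta\bm w+\nabla q=\bm f$, $\div\bm w=0$, $\bm w|_{\Gamma_o}=0$ has a unique admissible solution $\bm w=G\bm f$, and
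\begin{equation}\label{eq:estimate}
\|\nabla G\bm f\|_{L^2(\Omega)}+\|G\bm f\|_{W^{k+2,2}(K)}\le C_k\|\bm f\|_{W^{k,2}(\Omega)} .
\end{equation}

Deform $\Omega$ by $T_\epsilon=\mathrm{id}+\epsilon\bm V$, where $\bm V$ is smooth and supported in a thinner collar, and put $\alpha=\bm V\cdot\bm n$ on $\Gamma_o$. The deformed states are differentiable in $\epsilon$ by the usual argument, which we recall. The field $\tilde{\bm v}=\det(DT_\epsilon)\,DT_\epsilon^{-1}(\bm v_\epsilon\circ T_\epsilon)$ is divergence free. Multiplied by $DT_\epsilon^{T}$, the momentum equation reads $-\mu\Delta\tilde{\bm v}+\nabla(p_\epsilon\circ T_\epsilon)=L_\epsilon\tilde{\bm v}$. Here $L_\epsilon$ is a second order operator whose coefficients are supported in $K$, smooth in $(\bm x,\epsilon)$, and zero for $\epsilon=0$. Thus $\tilde{\bm v}=\bm v+GL_\epsilon\tilde{\bm v}$. By \eqref{eq:estimate} and the Neumann series, $\tilde{\bm v}$ is differentiable at $\epsilon=0$ in every $W^{k,2}(K)$, with admissible derivative. Differentiability of the normalized pressure follows from the equation. The same argument applies to $\bm\lambda+\bm a$.

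The derivatives $\bm v'$, $\bm\lambda'$ at fixed $\bm x$ are therefore admissible Stokes velocities, smooth up to the wall. Differentiating the wall conditions gives
\begin{equation}\label{eq:lin}
\bm v'=-\alpha\tau_v\bm t,\qquad\bm\lambda'=-\alpha\tau_\lambda\bm t\qquad\text{on }\Gamma_o .
\end{equation}
The gradient formula \cite[Theorem~1]{KSG} now follows from the classical reciprocity argument.

\begin{theorem}\label{thm:grad}
In a truncated domain, $dF_D[\bm V]=\int_{\Gamma_o}\alpha\,df_D\,d\Gamma$ with
\begin{equation}\label{eq:df}
df_D=-\mu\,\partial_n\bm\lambda\cdot\partial_n\bm v .
\end{equation}
\end{theorem}

\begin{proof}
The tensor $\mu\nabla\bm v-pI$ is divergence free. So $F_D$ can be evaluated on a fixed curve around the obstacle, differentiated there, and moved back to $\Gamma_o$. Since $\bm\lambda=-\bm a$ on $\Gamma_o$, this gives the first equality in
\[
dF_D[\bm V]=\int_{\Gamma_o}\bm\lambda\cdot(\mu\,\partial_n\bm v'-p'\bm n)\,d\Gamma
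=\int_{\Gamma_o}\bm v'\cdot(\mu\,\partial_n\bm\lambda+\lambda_p\bm n)\,d\Gamma .
\]
The second is Green's identity for two Stokes flows that vanish on $\Gamma_\infty$. Now insert \eqref{eq:lin} and \eqref{eq:shear}.
\end{proof}

In the unbounded domain we take \eqref{eq:df}, the expression used in \cite{KSG}, as the definition of the gradient.

\section{The analytic Hessian symbol}\label{sec:symbol}

Write $z=x_1+ix_2$, $\partial=\frac12(\partial_{x_1}-i\partial_{x_2})$ and $\bar\partial=\frac12(\partial_{x_1}+i\partial_{x_2})$, so that $\Delta=4\partial\bar\partial$. For a complex function $\psi$, the field $\nabla^\perp\psi=(\partial_{x_2}\psi,-\partial_{x_1}\psi)^T$ is divergence free. Since $-\nabla^\perp+i\nabla=2(i,1)^T\bar\partial$, we have
\begin{equation}\label{eq:goursat}
-\mu\Delta\nabla^\perp\psi+\nabla(i\mu\Delta\psi)=8\mu\,(i,1)^T\,\partial\bar\partial^2\psi .
\end{equation}
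Every solution of $\bar\partial^2\psi=0$ is thus the stream function of a Stokes flow.

\begin{example}
In the half-plane $x_2>0$ take $\psi=\frac i2(\bar z-z)e^{i\omega z}=x_2e^{i\omega z}$ with $\omega>0$. On the wall, $\bm u=\nabla^\perp\psi$ satisfies $\bm u=(e^{i\omega x_1},0)^T$ and $\partial_{x_2}u_1=-2\omega e^{i\omega x_1}$. A single exponential would give $-\omega$ in place of $-2\omega$.
\end{example}

The proof below carries this example over to a curved wall. Parametrize $\Gamma_o$ by arc length, $s\mapsto\bm\gamma(s)$, with the fluid on the left. Let $\ell$ be its length, put $\bm t=\partial_s\bm\gamma$, and define the curvature by $\partial_s\bm n=\kappa\bm t$. The body fitted coordinates on $K$ are given by $\bm x=\bm\gamma(s)+r\bm n(s)$, so $\partial_n=\partial_r$. With $\nu=n_1+in_2$,
\begin{equation}\label{eq:frame}
2\bar\partial=\nu\Bigl(\partial_r-\frac{i\,\partial_s}{1+\kappa r}\Bigr),\qquad
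2\partial=\bar\nu\Bigl(\partial_r+\frac{i\,\partial_s}{1+\kappa r}\Bigr),\qquad
\partial_s\nu=-i\kappa\nu .
\end{equation}
As in \cite{KSG}, the Hessian is the response of the gradient to a normal deformation. Let $df_D^\epsilon$ be the gradient \eqref{eq:df} for the curve $\bm\gamma+\epsilon\alpha\bm n$, and set
\[
H[\alpha]=\frac{d}{d\epsilon}\Big|_{\epsilon=0}df_D^\epsilon(\bm\gamma+\epsilon\alpha\bm n),\qquad
\sigma_H(s,\omega)=e^{-i\omega s}H[e^{i\omega s}],
\]
where $H$ is extended complex linearly and $\omega\in\frac{2\pi}{\ell}\mathbb Z$. Changing the sign of $\omega$ conjugates $\sigma_H$, so we take $\omega>0$. A function is $O(\omega^{-\infty})$ if it and each of its spatial derivatives are uniformly $O(\omega^{-M})$ for every $M$.

\begin{theorem}\label{thm:main}
For every smooth obstacle, in the truncated and in the unbounded domain,
\begin{equation}\label{eq:symbol}
\sigma_H=2\beta_2\,\omega-\beta_1-\kappa\beta_2-i\,\partial_s\beta_2+O(\omega^{-\infty}),
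\end{equation}
with $\beta_1$ and $\beta_2$ as in \eqref{eq:claimed}.
\end{theorem}

\begin{proof}
The variation of the unit normal is tangential, and the tangential derivatives of $\bm v$ and $\bm\lambda$ vanish on the wall. Hence the variation of $\partial_n\bm v$ at the moving point is $\partial_r\bm v'+\alpha\,\partial_r^2\bm v$, and likewise for $\bm\lambda$. By \eqref{eq:df} and \eqref{eq:shear},
\begin{equation}\label{eq:H}
H[\alpha]=-\mu\bigl(\tau_\lambda\,\bm t\cdot\partial_r\bm v'+\tau_v\,\bm t\cdot\partial_r\bm\lambda'\bigr)-\beta_1\alpha .
\end{equation}
Let $g=b(s)e^{i\omega s}$ with a fixed smooth periodic $b$. We claim that an admissible Stokes velocity $\bm u$ with wall values $g\bm t$ satisfies
\begin{equation}\label{eq:wall}
\bm t\cdot\partial_r\bm u=2i\,\partial_sg+\kappa g+O(\omega^{-\infty})\qquad\text{on }\Gamma_o .
\end{equation}
By \eqref{eq:lin} we may use this in \eqref{eq:H} with $b=-\tau_v$ and $b=-\tau_\lambda$. The result is
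\[
\sigma_H=-2\mu\,(2\omega-\kappa-i\partial_s)(\tau_v\tau_\lambda)-\beta_1+O(\omega^{-\infty}),
\]
which is \eqref{eq:symbol}. It remains to prove \eqref{eq:wall}.

\emph{The stream function.} Call a smooth function \emph{flat} if it vanishes to infinite order at $r=0$. Every smooth function $c_0(s)$ on the wall has an extension $c$ to $K$ with $\bar\partial c$ flat. Indeed, by \eqref{eq:frame} this only requires the Taylor series $\sum c_j(s)r^j$ of $c$ to satisfy
\[
(j+1)c_{j+1}=i\,\partial_sc_j-j\kappa c_j ,
\]
and by Borel's lemma \cite[Theorem~1.2.6]{Hor} every such series with smooth coefficients is the Taylor series of a smooth function. Let $S$, $A$ and $\phi$ be extensions of this kind of the wall functions $\bar z$, $\nu b/2$ and $s$. For $\phi$ all coefficients after the first are periodic, so we take $\phi-s$ periodic, and $e^{i\omega\phi}$ is single valued. Since $\phi=s+ir+O(r^2)$, we may cut $A$ off so that it is supported in a collar thinner than $K$ on which $\operatorname{Im}\phi\ge r/2$. Define
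\begin{equation}\label{eq:psi}
\psi=(\bar z-S)\,B,\qquad B=A\,e^{i\omega\phi}.
\end{equation}
Write $\simeq$ for equality up to a term $Pe^{i\omega\phi}$, where $P$ is a polynomial in $\omega$ whose coefficients are flat and supported in $\operatorname{supp}A$. Such terms vanish on the wall and keep their form under differentiation. They are $O(\omega^{-\infty})$, because $r^Me^{-\omega r/2}\le C_M\omega^{-M}$. The product rule gives
\begin{equation}\label{eq:dbar}
\bar\partial B\simeq0,\qquad\bar\partial\psi\simeq B .
\end{equation}

\emph{Its wall values.} On $\Gamma_o$ we have $\psi=0$ and $B=\nu g/2$. There, \eqref{eq:frame} and \eqref{eq:dbar} give $\partial_rB=i\partial_sB$ and
\[
\partial_r\psi=2\bar\nu B=g,\qquad
\Delta\psi=4\,\partial B=2i\bar\nu\,\partial_s(\nu g)=2i\,\partial_sg+2\kappa g .
\]
Thus $\bm u_0=\nabla^\perp\psi$ has the wall values $g\bm t$. Since $\bm t\cdot\bm u_0=\partial_r\psi$ throughout $K$, on the wall
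\[
\bm t\cdot\partial_r\bm u_0=\partial_r^2\psi=\Delta\psi-\kappa\,\partial_r\psi=2i\,\partial_sg+\kappa g .
\]

\emph{The error.} By \eqref{eq:dbar}, the right-hand side $\bm f$ of \eqref{eq:goursat} satisfies $\bm f\simeq0$. The field $\bm u_0-\bm u$ is admissible, divergence free and zero on the wall, so it equals $G\bm f$. By \eqref{eq:estimate} and the Sobolev embedding it is $O(\omega^{-\infty})$ on $K$. This proves \eqref{eq:wall}.
\end{proof}

The properties of the Hessian listed in \cite{KSG} now take the following form.
\begin{itemize}
\item[I] The symbol is affine in $\omega$ up to a rapidly decaying remainder, with slope $2\beta_2$.
\item[II] Its coefficients vary along the wall and depend only on local values of the states and of the curvature.
\item[III] Where $\beta_2\ne0$, the term $-i\partial_s\beta_2$ causes a phase shift of size $O(1/\omega)$.
\item[IV] Where $\beta_2\neq0$, we have $1/\sigma_H\sim1/(2\beta_2\omega)$. This is the damping of high frequencies that the preconditioner of \cite{KSG} imitates.
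\end{itemize}

\section{The formal Hessian symbol}\label{sec:compare}

The computation in \cite{KSG} differs from ours in two assumptions. It omits the last term of \eqref{eq:H}, which comes from the motion of the evaluation point. It also replaces the perturbed velocities by
\begin{equation}\label{eq:ansatz}
-(\partial_r\bm v)\,e^{i\omega s+i\omega_2r}\qquad\text{and}\qquad-(\partial_r\bm\lambda)\,e^{i\omega s+i\omega_2r},
\end{equation}
where $\omega_2$ is the decaying root of $\bm k\cdot\bm k=0$ for the wave vector $\bm k=\omega\nabla s+\omega_2\nabla r$.

Under these assumptions \eqref{eq:claimed} is immediate. On the wall $\bm k=\omega\bm t+\omega_2\bm n$, so $\omega_2=i\omega$. The normal derivative of the first field is then $(\omega\,\partial_r\bm v-\partial_r^2\bm v)e^{i\omega s}$, and similarly for the second. The resulting symbol is
\[
-\mu\,\partial_r\bm\lambda\cdot(\omega\,\partial_r\bm v-\partial_r^2\bm v)
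-\mu\,\partial_r\bm v\cdot(\omega\,\partial_r\bm\lambda-\partial_r^2\bm\lambda)=\beta_1+\beta_2\omega .
\]

However, the fields \eqref{eq:ansatz} are not Stokes flows. We have $\div\bm w=(1+\kappa r)^{-1}\bm t\cdot\partial_s\bm w+\bm n\cdot\partial_r\bm w$. On the wall $\partial_s\bm v=0$, so $\div\partial_r\bm v=\partial_r\div\bm v=0$ there. The first field in \eqref{eq:ansatz} therefore has divergence $-i\omega\tau_ve^{i\omega s}$ on the wall, an error of leading order.

By Theorem~\ref{thm:main},
\begin{equation}\label{eq:gap}
\sigma_H-(\beta_1+\beta_2\omega)=\beta_2\,\omega+O(1).
\end{equation}
This is not a matter of convention. Omitting the last term of \eqref{eq:H} only removes $-\beta_1$ from \eqref{eq:symbol}, and reversing $\bm n$ turns the slope into $-2\beta_2$.

We give two flows with $\beta_2\not\equiv0$. In both, the obstacle is the unit disk, $(\rho,\theta)$ are polar coordinates, $s=-\theta$ and $\kappa=1$. We take $\bm a=(1,0)^T$, $\bm v=\nabla^\perp\Psi$ and $\bm\lambda=\bm v-\bm a$. The function $\Psi$ is $\sin\theta$ times a combination of $\rho^3$, $\rho\log\rho$, $\rho$ and $\rho^{-1}$. Then $\Delta\Psi$ is a combination of $\operatorname{Im}z$ and $\operatorname{Im}z^{-1}$, so $\bm v$ is a Stokes flow with single valued pressure.

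\subsection{Flow case 1: the unbounded domain}

Here the symbol can be computed exactly, without Theorem~\ref{thm:main}. Let
\[
\Psi=\Bigl(\rho\log\rho-\frac\rho2+\frac1{2\rho}\Bigr)\sin\theta .
\]
On the wall $\bm v=0$, $\tau_v=\tau_\lambda=2\sin\theta$ and $\bm t\cdot\partial_r^2\bm v=-4\sin\theta$. Hence $\beta_2=-8\mu\sin^2\theta$ and $\beta_1=2\beta_2$. For integers $m\ge1$,
\[
\psi_m=\tfrac12(\bar z-z^{-1})z^{1-m}=\tfrac12(\rho^2-1)\rho^{-m}e^{ims}
\]
satisfies $\bar\partial^2\psi_m=0$. Its velocity is admissible and has wall values $e^{ims}\bm t$, and $\partial_r^2\psi_m=(1-2m)e^{ims}$ on the wall. The data \eqref{eq:lin} contain only the modes $m=\omega\pm1$. For $\omega\ge2$, equation \eqref{eq:H} therefore gives
\[
\sigma_H=(2\omega-3)\beta_2-i\,\partial_s\beta_2 .
\]
This is \eqref{eq:symbol} with zero remainder, whereas \eqref{eq:claimed} predicts $(\omega+2)\beta_2$.

\subsection{Flow case 2: the truncated domain}

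Let $\Gamma_\infty$ be the circle $\rho=R>1$, and let $\Psi=Y(\rho)\,\rho\sin\theta$ with
\[
Y(\rho)=C\int_1^\rho\frac{(y^2-1)(R^2-y^2)}{y^3}\,dy ,
\]
where $C>0$ is fixed by $Y(R)=1$. Then $\bm v=0$ on $\Gamma_o$ and $\bm v=\bm a$ on $\Gamma_\infty$, so $\bm\lambda$ is the adjoint state of Theorem~\ref{thm:grad}. We find $\tau_v=\tau_\lambda=2C(R^2-1)\sin\theta$. The difference \eqref{eq:gap} is thus unbounded in $\omega$ at every wall point except the two stagnation points.

\section{Summary and Outlook}

The stream function \eqref{eq:psi} reduces the computation of the Hessian symbol on any smooth obstacle to the product rule, and the standard Stokes estimate bounds the error. The affine dependence on the frequency asserted in \cite{KSG} is confirmed, with the coefficients \eqref{eq:symbol} in place of \eqref{eq:claimed}.

The finite difference experiments in \cite[Section~4]{KSG}, made for discretized Navier--Stokes flows, are reported to match the slope $\beta_2$ but not the size of $\beta_1$. We have not repeated them and cannot explain the reported slope. Flow case~1 provides an exact benchmark for such a test. Obstacles with corners and flows with convection are not treated here.

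\begin{thebibliography}{99}
\bibitem{AT} E.~Arian, S.~Ta'asan, Analysis of the Hessian for aerodynamic optimization: inviscid flow, ICASE Report 96-28 (1996).
\bibitem{SS} S.~Schmidt, V.~Schulz, Impulse response approximations of discrete shape Hessians with application in CFD, SIAM J. Control Optim. 48 (2009) 2562--2580.
\bibitem{YSMG} S.~Yang, G.~Stadler, R.~Moser, O.~Ghattas, A shape Hessian-based boundary roughness analysis of Navier--Stokes flow, SIAM J. Appl. Math. 71 (2011) 333--355.
\bibitem{Pir} O.~Pironneau, On optimum profiles in Stokes flow, J. Fluid Mech. 59 (1973) 117--128.
\bibitem{Sim} J.~Simon, Domain variation for drag in Stokes flow, in: Lecture Notes in Control and Information Sciences 159, Springer, 1991.
\bibitem{CD} F.~Caubet, M.~Dambrine, Stability of critical shapes for the drag minimization problem in Stokes flow, J. Math. Pures Appl. 100 (2013) 327--346.
\bibitem{KSG} J.~Kusch, S.~Schmidt, N.~R.~Gauger, An approximate Newton smoothing method for shape optimization, arXiv:1807.11232 (2018).
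\bibitem{Liu} G.~Liu, A sharp asymptotic remainder estimate for biharmonic Steklov eigenvalues on Riemannian manifolds, arXiv:1105.0076 (2011).
\bibitem{FPS} J.~Fern\'andez Bonder, J.~P.~Pinasco, A.~Salort, Local extensions of the Dirichlet-to-Neumann map and Weyl's law for higher order Steklov problems, arXiv:2612.48605 (2026).
\bibitem{Gou} E.~Goursat, Sur l'\'equation $\Delta\Delta u=0$, Bull. Soc. Math. France 26 (1898) 236--237.
\bibitem{Hed} H.~Hedenmalm, On the uniqueness theorem of Holmgren, arXiv:1312.4348 (2013).
\bibitem{MS} A.~Melin, J.~Sj\"ostrand, Fourier integral operators with complex-valued phase functions, in: Lecture Notes in Mathematics 459, Springer, 1975.
\bibitem{Gal} G.~P.~Galdi, An Introduction to the Mathematical Theory of the Navier--Stokes Equations: Steady-State Problems, 2nd ed., Springer, 2011.
\bibitem{Hor} L.~H\"ormander, The Analysis of Linear Partial Differential Operators I, 2nd ed., Springer, 1990.
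\end{thebibliography}

\end{document}
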